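# Rings and Repetitions in Redundancy-Free Message Passing: A Threshold at Three Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Redundancy-Free Graph Neural Network (RFGNN) passes messages along a tree of simple paths. Its stability argument rests on the claim that an edge occurs at most $1+n$ times in this tree, where $n$ is the number of rings near the root. The claim is false, and we study how much of it can be recovered. Suppose that a node occurs $R$ times in a tree of height $h$. Suppose also that the $h$-hop neighborhood of the root has $n$ cycles and contains $\kappa$ internally disjoint paths from the root to the node. For $\kappa\le2$, no polynomial in $n$ bounds $R$. We prove the following. (1) If $\kappa\ge3$, then $R\le n^3$ at every height. (2) If $\kappa\geq 3$, then $R\le(3^hn)^{5/2}$, and no smaller exponent works at all fixed heights. (3) If $\kappa$ is large compared with $\log h$, the exponent at fixed height is $1+O((\log h)/\kappa)$, although no fixed connectivity gives a linear bound at all heights. The last result follows from a theorem on long cycles: if the ends of a path of length $L$ are joined by $\kappa\ge2$ internally disjoint paths, then some cycle misses at most $(4\log_2L+5)L/\kappa$ of its edges.

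## 1 Introduction

A conventional Graph Neural Network (GNN) delivers the same input to a node along many walks. Chen et al. [1] reduce this redundancy by passing messages along a Truncated ePath Tree (TPT), whose branches are the simple paths and cycles starting at the root. A node or edge can still occur on many branches. The number of occurrences determines the size of the tree and how much of it is affected when the graph is edited.

Lemma 8 of [1] asserts that an edge occurs at most $1+n$ times, where $n$ is the number of rings in the neighborhood of the root. It is used to argue that graphs at small edit distance have similar computational graphs. However, choices at different rings multiply: an edge behind a chain of $n$ triangles occurs $2^n$ times. This counterexample depends on cut nodes, so it does not tell us whether rings control repetitions in well-connected graphs. That is an extremal question: how many paths can join two nodes of a graph with $n$ cycles?

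We show that the answer depends on the number $\kappa$ of internally disjoint paths between the two nodes. Our contributions are as follows.

1. Polynomial bounds begin exactly at $\kappa=3$. From that point on, every path can be encoded by three rings, so there are at most $n^3$ paths.
2. For $\kappa\ge3$, if the constant factor may depend on the height $h$, the least exponent valid at all heights is $5/2$.
3. For $\kappa$ large compared with $\log h$, the exponent at fixed height is $1+O((\log h)/\kappa)$. For $h\ge16\kappa$, its excess over $1$ is optimal up to a factor $O(\log h)$.
4. A path of length $L$ lies almost entirely on one cycle when $\kappa$ is large compared with $\log L$. The best earlier guarantee that we know of is below two thirds of the path at every connectivity [5].

Section 2 fixes notation. Section 3 treats low connectivity, and Section 4 states the main bounds. Section 5 discusses related work, Section 6 gives the extremal examples, and Section 7 concludes. All proofs are in the Appendix.

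## 2 Preliminaries

Graphs are finite, simple and undirected. A path has no repeated node, and its length is its number of edges. A *ring* is any cycle, regarded as a subgraph. Our upper bounds require all cycles to be counted. Our lower bounds also hold if only induced cycles are counted.

**Truncated ePath Tree.** An *epath* from $u$ is a path starting at $u$, or a ring traversed from $u$ back to $u$. The tree $\mathtt{TPT}^h_{(G,u)}$ has one node for each epath from $u$ of length at most $h$, ordered by extension [1]. Each tree node is a copy of the last node of its epath.

**Rings and repetitions.** Fix a root $u$, a height $h\ge1$ and a node $v\ne u$ within distance $h$ of $u$. Let $B$ be the subgraph induced by the nodes within distance $h$ of $u$. We write

- $R=R(v)$ for the number of copies of $v$ in the TPT, that is, the number of $u$–$v$ paths of length at most $h$;
- $n$ for the number of rings of $B$;
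- $\kappa$ for the largest number of internally disjoint $u$–$v$ paths in $B$.

**Nodes and edges.** An edge $vw$ occurs at most $R(v)+R(w)$ times, where we set $R(u)=1$. Conversely, a pendant edge attached to $v$ creates no ring and occurs $R(v)$ times at height $h+1$. In all our examples $B$ is the whole graph, so they give the same lower bounds for edges. We therefore state the results for nodes.

## 3 Repetitions at Low Connectivity

For $\kappa\le2$, the extremal behavior follows from standard facts about the cycle space.

**Proposition 1.** *We always have $R\le2^n$. If $\kappa\ge2$, then*

$$R\le2^{(\sqrt{8n+1}-1)/2}.$$

*At sufficient height, the first bound is attained for every $n$, and the second for every $n=\binom{\mu+1}{2}$ with $\mu\ge1$.*

The bound $1+n$ thus fails already for $n=2$. Even in a 2-connected graph, the number of repetitions can be superpolynomial in the number of rings.

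## 4 Repetitions with at Least Three Disjoint Paths

### 4.1 A Bound for Every Height

**Theorem 1.** *Suppose that $u$ and $v$ are joined by three internally disjoint paths in a graph, and let $c$ be the number of rings through both nodes. Then there are at most $c^3$ paths from $u$ to $v$. In particular, $\kappa\ge3$ implies $R\le n^3$ at every height.*

To encode a path $P$, we choose three disjoint paths that leave $P$ as little as possible. Then $P$ crosses between them in only two patterns. Two rings cover the whole configuration except for the pieces on which $P$ runs backward, and a third ring covers those pieces. The three rings determine $P$.

The rings created by inserting an edge $uv$ correspond to the $u$–$v$ paths. This gives a bound on the effect of one edit.

**Corollary 1.** *Inserting an edge into a 3-connected graph with $c$ rings produces a graph with at most $c+c^3$ rings.*

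### 4.2 The Exponent at Fixed Height

RFGNN is used with a fixed height. In that setting, counting paths reduces to covering a single weighted path.

**Definition 1 (Covered path).** *A path is $\rho$-covered if, for every assignment of nonnegative weights to its edges, some ring contains at least a fraction $\rho$ of its total weight.*

**Lemma 1.** *Let $0<\rho\le1$. If every $u$–$v$ path of length at most $h$ is $\rho$-covered in $B$, then $R\le(3^hn)^{1/\rho}$.*

**Lemma 2.** *If the ends of a path are joined by three internally disjoint paths, then the path is $2/5$-covered.*

Together, the two lemmas give the next theorem.

**Theorem 2.** *If $\kappa\ge3$, then $R\le(3^hn)^{5/2}$.*

### 4.3 Nearly Linear Bounds at High Connectivity

**Theorem 3.** *Let $P$ be a path of length $L\ge1$ whose ends are joined by $\kappa\ge2$ internally disjoint paths. Then some ring contains all but at most*

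$$\frac{(4\log_2L+5)\,L}{\kappa}$$

*edges of $P$.*

The proof moves one end of $P$ by rotations and deletions, and tracks the nodes that this end can reach after losing $i$ edges. Until a ring closes, the disjoint paths force these nodes to grow quickly in number or to form many intervals of $P$. An interval cannot remain short for long, which limits the duration of the process.

**Corollary 2.** *If $\delta=(8\log_2h+18)/\kappa<1$, then $R\le(3^hn)^{1/(1-\delta)}$.*

The linear dependence on $n$ claimed in [1] is therefore nearly correct in the exponent when $h$ is fixed and $\kappa$ is much larger than $\log h$.

## 5 Related Work

**Redundancy in GNNs.** Michel et al. [3] also aggregate along simple paths. Bause et al. [2] observe that nodes and subpaths recur in TPTs, and bound the cost of RFGNN by the order of the graph and the height. They also show that TPTs do not dominate unfolding trees at the node level. We know of no earlier correction of the bound in terms of rings.

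**Counting rings.** Knor [8] and Miltzow et al. [7] give lower bounds on numbers of cycles in terms of the size and connectivity of a graph. Dvořák et al. [9] give upper bounds in terms of degrees. Theorem 1 instead compares the number of paths directly with the number of cycles, and we know of no earlier polynomial comparison. Lemma 1 is a compression argument in the spirit of Shearer's inequality [10], with a cover that may depend on the path.

**Lengths of paths and rings.** Bondy and Locke [4] prove that every path in a 3-connected graph shares at least $2/5$ of its edges with some cycle. Locke [5] obtains $(2q-4)/(3q-4)$ in $q$-connected graphs. For $q=3$, his proof uses ten cycles covering the path four times. Ma et al. [6] obtain $1/6$ assuming only three disjoint paths between the ends, by studying the connections between three such paths.

Lemma 2 has the constant and the ten-cycle format of [4, 5], under the hypothesis of [6]. Theorem 3 uses Pósa's rotations [11] and improves Locke's ratio whenever $\kappa\ge12\log_2L+15$. The ratio $(q-1)/(q-2)$ below is the counting analogue of an example for lengths attributed to Thomassen (see [5]).

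## 6 Extremal Examples

The next theorem limits how far the bounds of Section 4 can be improved.

**Theorem 4.** *In each of the following cases there is a family of graphs with $n\to\infty$ and $R=\Omega(n^a)$.*

1. *For any fixed $M\ge4$ and $h\ge6M+2$: $\kappa=3$ and $a=\dfrac{5M}{2M+20}$.*
2. *For any fixed $q\ge3$, $M\ge2$ and $h\ge2qM$: the graphs are $q$-connected, $\kappa=q$, and $a=\dfrac{(q-1)M}{(q-2)M+4}$.*

As $M$ grows, the first exponent tends to $5/2$. The exponent in Theorem 2 therefore cannot be lowered, even if $3^h$ is replaced by an arbitrary function of $h$.

The second exponent tends to $(q-1)/(q-2)$, so no fixed connectivity restores a linear bound. At $M=8$ it equals $1+1/(2q-3)$. Table 1 collects the results.

**Table 1: Repetitions in terms of rings.**

| Connectivity | Height | Quantity | Lower bound | Upper bound |
|---|---|---|---|---|
| $\kappa\ge1$ | unrestricted | largest $R$ | $2^n$ | $2^n$ |
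| $\kappa\ge2$ | unrestricted | largest $R$ for $n=\binom{\mu+1}2$ | $2^\mu$ | $2^\mu$ |
| $\kappa\ge3$ | unrestricted | exponent of $n$ | $5/2$ | $3$ |
| $\kappa\ge3$ | fixed | supremum of the exponent over $h$ | $5/2$ | $5/2$ |
| $\kappa\gg\log h$ | fixed, $h\ge16\kappa$ | exponent of $n$ | $1+\frac1{2\kappa-3}$ | $1+O\big(\frac{\log h}{\kappa}\big)$ |

## 7 Conclusions

Three disjoint paths to the root are enough for rings to control the repetitions of a node polynomially, and two are not. At fixed height, we have found the optimal exponent for three paths and shown that it approaches one as $\kappa/\log h$ grows. Two gaps remain. At unrestricted height, we have only located the exponent for $\kappa\ge3$ in $[5/2,3]$. We also do not know whether the logarithm in Theorem 3 is necessary.

## Appendix

### A Proof of Proposition 1

Fix one $u$–$v$ path. Taking the symmetric difference with it embeds the set of $u$–$v$ paths in the cycle space of $B$. This space is spanned by the $n$ rings, so $R\le2^n$. A chain of $n$ triangles joined at cut nodes attains the bound.

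If $\kappa\ge2$, all $u$–$v$ paths lie in one 2-connected block. Let $\mu$ be the dimension of its cycle space, so that $R\le2^\mu$. A 2-connected graph whose cycle space has dimension $\mu$ contains at least $\binom{\mu+1}2$ cycles [7, Lemma 2]. Solving for $\mu$ gives the second bound.

A ladder with $\mu$ squares has one ring for each pair of its $\mu+1$ rungs. The two ends of one of its sides are joined by $2^\mu$ paths, one for each even set of rungs. ∎

### B The Structure of a Path and Three Disjoint Paths

Let $P$ be a $u$–$v$ path. Choose three internally disjoint $u$–$v$ paths whose union $\Theta$ has as few edges outside $P$ as possible. Call them *rails*, and direct $P$ and the rails from $u$ to $v$.

The components of $P\cap\Theta$, in their order along $P$, are the *visits* $V_0,\dots,V_m$. Each is a subpath of a rail, possibly a single node. A visit is *backward* if it has an edge and $P$ traverses it against the rail. The subpath $r_a$ of $P$ from $V_{a-1}$ to $V_a$ is a *rung*.

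No rung has both ends on one rail. Otherwise it could replace the section of that rail between its ends. This section has an edge outside $P$, because $P$ contains no cycle, so the replacement contradicts minimality. In particular, no rung ends at $u$ or $v$, each visit lies on a unique rail, and consecutive visits lie on different rails.

Write $r\prec r'$ if, on some rail, an end of $r$ lies strictly before an end of $r'$.

**Lemma 3.** *The relation $\prec$ has no directed cycle.*

*Proof.* Take a shortest cycle $s_1\prec s_2\prec\dots\prec s_k\prec s_1$, with indices modulo $k$. Let $Q_a$ be a rail on which the end $x_a$ of $s_a$ strictly precedes the end $y_a$ of $s_{a+1}$.

If $Q_a=Q_b$ for some $a\ne b$, then $x_a$ strictly precedes $y_b$, or $x_b$ strictly precedes $y_a$. Either case gives a shorter cycle. Hence the rails $Q_a$ are distinct.

For each $a$, follow $Q_a$ to $x_a$, cross $s_a$ to $y_{a-1}$, and follow $Q_{a-1}$ to $v$. These paths, together with any unaffected rail, are internally disjoint. They add only edges of $P$ to $\Theta$, and they omit the sections $Q_a[x_a,y_a]$. Those sections form a cycle with the rungs $s_a$, so they contain an edge outside $P$. This contradicts minimality. ∎

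Give the rungs distinct *times* $1,\dots,m$ that respect $\prec$, with as few inversions as possible relative to their order on $P$. Give $u$ time $0$ and $v$ time $m+1$.

**Lemma 4.** *The path $P$ alternates between visits that are not backward, called stops, and steps of the following two kinds. The steps occur in increasing order of time.*

- *A single step is one rung.*
- *A double step consists of a rung $\alpha$ from a rail $l$ to a rail $i$, a backward visit $\gamma$ on $i$, and a rung $\beta$ from $i$ to the third rail $j$. The time of $\beta$ immediately precedes that of $\alpha$.*

*Moreover, the visits on each rail occur in the same order on the rail as on $P$.*

*Proof.* The *span* of $V_a$ is the closed interval between the times of $r_a$ and $r_{a+1}$, where $r_0=u$ and $r_{m+1}=v$. Distinct visits on one rail are disjoint. Their spans are therefore disjoint and ordered as on the rail.

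Suppose that $r_1,\dots,r_a$ hold the times $1,\dots,a$ in some order, where $0\le a<m$. Let $r_b$ have time $a+1$. If $b=a+1$, this rung is a single step.

Otherwise, $V_a,V_{b-1},V_b$ are distinct visits whose spans contain $[a+1,a+2]$. They lie on three different rails, and no other span contains $a+2$. The rung of time $a+2$ must therefore join two of them. It is not $r_b$, so it joins $V_a$ to $V_{b-1}$. Thus $b=a+2$, and $r_{a+1}$ has time $a+2$.

If $V_{a+1}$ were a single node, these two rungs would be incomparable, and exchanging their times would remove an inversion. If $P$ traversed $V_{a+1}$ forward, we would have $r_{a+1}\prec r_{a+2}$. Hence $V_{a+1}$ is backward, and we have a double step.

Induction divides all rungs into steps. A visit outside the steps is entered at an earlier time than it is left, so it is not backward.

Finally, let $V_a$ and $V_b$ lie on one rail with $a<b$. Then $b\ge a+2$. The time of $r_a$ is at most $a+1$, and that of $r_{b+1}$ is at least $b$. Hence $V_a$ has the earlier span and comes first on the rail. ∎

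**Building rings.** Place a *marker* on one rail at time $0$. At the time of each rung, the marker stays where it is or, if it is on one of the two rails of that rung, may cross to the other. Its schedule is *legal* if it never enters a rail and then leaves it at the same node.

Start two walkers at $u$ on the two unmarked rails. Whenever the marker crosses from $i$ to $j$, the walker on $j$ advances to that rung and crosses to $i$. At the end, both walkers advance to $v$.

Since times respect $\prec$, the walkers move forward on the rails. Under a legal schedule, consecutive used sections of a rail are separated by a marked section with at least one edge. The walkers therefore trace internally disjoint paths, which form a ring through $u$ and $v$. This ring consists of the rungs that the marker crosses and the rail sections on which it is absent.

In a double step, the marker meets $\beta$ before $\alpha$. We use the following moves.

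| Move of the marker | Parts of the step on the ring |
|---|---|
| stay on $l$, or stay on $j$ | $\gamma$ |
| stay on $i$ | none |
| $l\to i$ | $\alpha,\gamma$ |
| $i\to j$ | $\beta,\gamma$ |
| $j\to i\to l$ | $\alpha,\beta$ |

The last move is legal because $\gamma$ has an edge. A schedule can therefore be illegal only if the marker enters a rail by the rung before a stop and leaves by the rung after the same stop.

### C Proof of Theorem 1

Given $P$, apply Appendix B. In each step, let $l$ be the rail of the current stop, $j$ the rail of the next stop, and $i$ the third rail.

**Encoding.** Start two markers on the two rails that do not contain $V_0$. In every step, move the marker on $j$ to $l$, through $i$ if the step is double, and leave the marker on $i$ where it is. At every stop, the markers occupy the two other rails, so both schedules are legal. Call their rings $C_1$ and $C_2$.

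Each rung is crossed by one of these markers, and the corresponding walker traverses it in the direction of $P$. The two markers share a rail only along backward visits. Hence $C_1\cup C_2$ contains exactly the edges of $P\cup\Theta$ that lie outside the backward visits.

Start a third marker on any rail. Move it only when it is on rail $i$ at a double step, and then move it to $j$. It enters rails only at stops and leaves them only at backward visits, so its schedule is legal. By the table, its ring $C_3$ contains every backward visit.

**Decoding.** Each of the three rings consists of two $u$–$v$ paths, which direct its edges. Give each edge of $C_1\cup C_2$ its direction in those rings. Give each remaining edge of $C_3$ the opposite of its direction in $C_3$. This recovers $P\cup\Theta$, with the edges of $P$ directed along $P$ and all other edges directed along their rails.

In this directed graph, $P$ contains every node of total degree at least three. Any other directed $u$–$v$ path uses an entire rail section between two successive visits $V_a,V_b$ on that rail. By Lemma 4, all such sections lead forward along $P$, and $b\ge a+2$. The path therefore misses $V_{a+1}$, which contains the end of a rung and hence a node of degree at least three.

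Thus $P$ is the unique directed $u$–$v$ path through all nodes of degree at least three. The triple $(C_1,C_2,C_3)$ determines $P$, so there are at most $c^3$ paths. ∎

### D Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\mathcal P$ be the set of the $R$ paths. For a prefix $\pi$ of one of them, let $N(\pi)$ count the members of $\mathcal P$ that begin with $\pi$. If $P\in\mathcal P$ has prefixes $\pi_0,\dots,\pi_\ell$, give its $t$-th edge the weight

$$w_t=\ln\frac{N(\pi_{t-1})}{N(\pi_t)}\ge0 .$$

These weights sum to $\ln R$. Assign to $P$ a ring containing weight at least $\rho\ln R$.

Fix a ring $C$ and an orientation of it. Generate a random walk from $u$ by choosing, at each step, one of three rules with equal probability:

1. move forward on $C$;
2. move backward on $C$;
3. extend the current prefix $\pi$ by one edge to a prefix $\pi'$, with probability $N(\pi')/N(\pi)$.

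Stop on reaching $v$, after $h$ steps, or when the chosen rule does not apply.

A path assigned to $C$ can be generated by using the first two rules on its edges in $C$ and the third rule elsewhere. Its probability is therefore at least $3^{-h}R^{-(1-\rho)}$. Distinct paths are disjoint outcomes, so at most $3^hR^{1-\rho}$ paths are assigned to $C$. Summing over the rings gives $R\le n\,3^hR^{1-\rho}$. ∎

**Proof of Lemma 2.** Apply Appendix B, and name the rails in each step as in Appendix C. We move ten markers so that the following holds at every stop. Two markers are on the rail of the stop, and four are on each other rail. One of the two, called *settled*, did not arrive by the rung before the stop. We start in this position at $V_0$.

In a single step, move the settled marker from $l$ to $j$, and move three markers from $j$ to $l$. The rung lies on four of the ten rings.

In a double step, move the settled marker from $l$ to $i$, one marker from $i$ to $j$, and three markers from $j$ through $i$ to $l$. By the table, each of $\alpha,\beta,\gamma$ lies on four rings.

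In both cases, rail $j$ ends with two markers, one of which has not moved, and each other rail ends with four. This restores the invariant. Only settled markers leave the rail of the current stop, so all schedules are legal.

Every edge of a stop lies on eight rings. Thus every edge of the path lies on at least four of the ten rings, and averaging over them proves the lemma. ∎

### E Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Write $P=p_1\dots p_{L+1}$, with $p_1=u$ and $p_{L+1}=v$. A subgraph *misses* an edge of $P$ if it does not contain it. Let $T$ be the least number of edges missed by a ring. The path $P$ lies in a 2-connected block, so some ring contains an edge of $P$, and $T\le L-1$.

Take the union of $P$ and the $\kappa$ disjoint paths. Replace by a single edge each section of those paths that has its ends on $P$ and no edge or inner node in $P$. This gives a multigraph $H$ on $V(P)$ with $\kappa$ internally disjoint $u$–$v$ paths. Every cycle of $H$, including a pair of parallel edges, expands to a ring with the same edges of $P$.

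Set $S_{-1}=\emptyset$. For $i\ge0$, an *$i$-witness* for a node $y$ is a path $W$ from $v$ to $y$ in $H$ such that

- $W$ misses at most $i$ edges;
- every missed edge has an end in $S_{i-1}$, except possibly for one edge incident with $y$.

Let $S_i$ be the set of nodes that have an $i$-witness. Then $S_0=\{u\}$, and the sets $S_i$ increase by induction. Every edge missed by an $i$-witness has an end in $S_i$. Also, $v\notin S_i$ for $i\le T$, because the trivial path misses $L$ edges.

A *run* of $S_i$ is a maximal set of consecutive nodes of $P$ contained in $S_i$. Let $c_i$ be the number of runs.

*Claim 1. If $b\le i\le T$ and a run $I$ of $S_i$ meets $S_b$, then $|I|\ge i-b+1$.*

We may take $b$ minimal. Let $W$ be a $b$-witness for some $y\in I$. If $b=0$, then $y=u$ and $W=P$.

If $b>0$, then $u\notin I$, and no node in $I$ or next to $I$ on $P$ belongs to $S_{b-1}$. The node $y$ is an inner node of $P$ and an end of $W$, so $W$ misses an edge at $y$. By the definition of a witness, $W$ misses no other edge incident with $I$.

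In either case, there is a direction along $P$ in which $W$ contains all edges from $y$ to the first node $z$ outside $I$. These $d\le|I|$ edges form a final segment of $W$. Delete them one at a time, starting at $y$. Each deletion gives a witness for the next node, with index larger by one. Hence $z\in S_{b+d}$. Since $z\notin S_i$, we have $b+d>i$, which proves the claim.

*Claim 2. If $0\le i<T$, then $\kappa\le|S_{i+1}\setminus S_i|+2c_{i+1}$.*

On one of the $\kappa$ paths, let $x$ be the first node outside $S_i$. Let $e=yx$ be the preceding edge, and let $W$ be an $i$-witness for $y$.

Suppose that $x=v$. If $e\in W$, then $W$ is a single edge and misses at least $L-1\ge T>i$ edges. If $e\notin W$, then $W+e$ is a cycle missing fewer than $T$ edges. Both cases are impossible. Thus $x$ is an inner node of $P$, and different paths give different nodes $x$.

If $x\notin W$, then $W+e$ is an $(i+1)$-witness for $x$. If $e\in W$, then $W-e$ is one.

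In the remaining case, let $f=xx'$ be the edge of $W$ that leaves $x$ toward $y$. The path $W+e-f$ is an $(i+1)$-witness for $x'$. If $f$ is an edge of $P$, then $x$ is next to $x'\in S_{i+1}$ on $P$. Otherwise $W$ misses an edge at $x$, and the other end of that edge lies in $S_i$.

In every case, $x$ lies in $S_{i+1}\setminus S_i$ or is one of the at most $2c_{i+1}$ nodes bordering the runs of $S_{i+1}$. This proves the claim.

Summing Claim 2 over $0\le i<T$ gives

$$\kappa T\le L+2\sum_{i=1}^{T}c_i .$$

Fix an integer $j$ with $0\le j\le\log_2L$. A run of size in $[2^j,2^{j+1})$ contains a node $p_a$ with $a\le L$ and $2^j\mid a$. There are at most $L/2^j$ such nodes. By Claim 1, each of them lies in a run of size below $2^{j+1}$ for at most $2^{j+1}$ values of $i\le T$. Runs in this size range therefore contribute at most $2L$ to the sum. Hence

$$\kappa T\le L+4L(\log_2L+1)=(4\log_2L+5)L .\qquad∎$$

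**Proof of Corollary 2.** Consider a $u$–$v$ path with at most $h$ edges and weights $w_e$ of total $\omega$. The case $\omega=0$ is trivial, so let $\omega>0$. Subdivide each edge $e$ of the path into $\lfloor hw_e/\omega\rfloor+1$ edges. The new path has length at most $2h$, and its ends are still joined by $\kappa$ internally disjoint paths.

A ring contains all or none of the pieces of $e$, and $w_e$ is at most $\omega/h$ times their number. By Theorem 3, some ring misses weight at most

$$\frac{\omega}{h}\cdot\frac{2h\,(4\log_2(2h)+5)}{\kappa}=\delta\omega .$$

The path is therefore $(1-\delta)$-covered, and Lemma 1 applies. ∎

### F Proof of Theorem 4

In both constructions, $N$ tends to infinity, and implied constants do not depend on $N$.

**Part 1.** We first build a weighted graph $F$. Start with the path

$$u,\ z_0,\ y_1,x_1,z_1,\ y_2,x_2,z_2,\ \dots,\ y_M,x_M,z_M,\ v,$$

which also orders the nodes. For $1\le a\le M$, *block* $a$ consists of the edges

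$$\alpha_a=z_{a-1}y_a,\qquad\gamma_a=y_ax_a,\qquad\beta_a=x_az_a,$$

with weights $2,1,2$ respectively. Add the edges $e_a=z_{a-1}x_{a+1}$ and $f_a=y_az_{a+1}$ for $1\le a<M$. Also add $ux_1$, $uz_1$, $z_{M-1}v$ and $y_Mv$. All edges outside the blocks have weight zero.

Leave $u$ through $z_0$, $x_1$ or $z_1$, and follow the rules $z_a\to x_{a+2}$ and $x_a\to y_a\to z_{a+1}$ for as long as they apply. The three routes are disjoint and end at the three neighbors of $v$. Hence $\kappa=3$.

*Every ring $C$ of $F$ has weight at most $2M+20$.* Let the name of an edge also denote its indicator in $C$, and put $g_a=e_a+f_a$. Let $I$ be the set of $a\in[2,M-2]$ such that $C$ has nodes strictly before and strictly after $z_a$. This set is an interval. If it is empty, then $C$ uses edges of at most two blocks and has weight at most $10$. Otherwise write $I=[a_0,a_1]$.

For $a\in I$, the only edges passing over $z_a$ are $e_a$ and $f_a$. Since $C-z_a$ is connected, $g_a\ge1$.

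For $a_0<a\le a_1$, the cut between $y_a$ and $x_a$ consists of $\gamma_a,e_{a-1},f_{a-1},e_a,f_a$. A ring crosses a cut an even number of times, so

$$\gamma_a\le g_{a-1}+g_a-2 .$$

For $a\in I$, the node $z_a$ has degree at most two in $C$, so

$$\beta_a+\alpha_{a+1}\le2-e_{a+1}-f_{a-1}.$$

Summing these inequalities gives

$$2\sum_{a\in I}(\beta_a+\alpha_{a+1})+\sum_{a=a_0+1}^{a_1}\gamma_a\le\Big(4|I|+4-2\sum_{a\in I}g_a\Big)+\Big(2\sum_{a\in I}g_a-2|I|+2\Big)=2|I|+6 .$$

The left side includes all weight of $C$ in blocks $a_0+1,\dots,a_1$. By the definition of $I$, the ring uses edges of at most two further blocks on each side, which contribute at most $20$. Since $|I|\le M-3$, the bound follows.

Now replace each edge of weight $w>0$ by $N^w$ internally disjoint paths of length two. There are $N^{5M}$ paths of length $6M+2$ that follow the original path. They cover all nodes, so $B$ is the whole graph, and $\kappa$ is still $3$.

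A ring either lies within the replacement of one edge or projects to a ring of $F$. There are $O(N^4)$ rings of the first kind, and a ring of $F$ of weight $w$ has $N^w$ preimages. Thus $n=O(N^{2M+20})$, while $R\ge N^{5M}$.

**Part 2.** Take $M$ copies of $K_{q,N}$ with $N>q$, called *layers*. In each layer, number the $q$ *core* nodes $1,\dots,q$, and call the other $N$ nodes *twins*. Join equally numbered core nodes in consecutive layers. This forms $q$ disjoint tracks through the layers.

After any $q-1$ nodes are deleted, each layer remains connected and some track remains intact. The graph is therefore $q$-connected. Let $u$ and $v$ be twins in the first and last layers. They have degree $q$, so $\kappa=q$. All nodes are within distance $M+1\le h$ of $u$.

A $u$–$v$ path can traverse the core nodes of successive layers in alternately increasing and decreasing order. It uses $q-1$ distinct twins, other than $u$ and $v$, between the core nodes of each layer. Its length is $(2q-1)M+1\le h$. Hence $R\ge(N-q)^{(q-1)M}$.

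A ring has at most $2q$ edge ends at the core of a layer, and each twin on the ring accounts for two of them. If a layer lies strictly between the first and last layers that the ring meets, then at least four of these ends belong to track edges. The ring thus uses at most $q-2$ twins in such a layer, and at most $(q-2)M+4$ twins in total.

A ring is determined by its cyclic pattern of core nodes and twin positions, together with the twins in those positions. The number of patterns is bounded independently of $N$. Hence $n=O(N^{(q-2)M+4})$, which completes the proof. ∎
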